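\documentclass{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}[defn]{Example}
\theoremstyle{remark}
\newtheorem{rem}[defn]{Remark}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\bncost}{\widehat{\mathcal{C}}}

\begin{document}
\title{A short proof that batch normalization\\ need not improve initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch normalization is a standard tool in the training of neural networks.
A lemma of Santurkar, Tsipras, Ilyas and Madry (2018) asserts that it brings
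the nearest local optimum closer to the initial weights. Dannemann and Junike
(2025) disproved this lemma. We give a simpler counterexample in the same
setting. Its verification needs no derivative, no linear system and no
numerical evaluation. It rests on the fact that the variance of the three
numbers $1,t,0$ decreases as $t$ moves towards $1/2$.\\
\textbf{Keywords:} batch normalization, initialization, counterexample
\end{abstract}

\section{Introduction}

The training of a neural network starts from initial weights and moves them
towards a local minimum of a cost function. One measure of the quality of an
initialization is therefore its distance to the nearest such minimum.

Batch normalization (BN), due to Ioffe and Szegedy \cite{ioffe}, standardizes
the outputs of each neuron over a batch of samples, and often speeds up
training. Among the explanations proposed by Santurkar et al.\ is an inequality,
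\cite[Lemma 4.5]{santurkar}, according to which BN reduces the distance just
mentioned.

Dannemann and Junike \cite{dannemann} showed that this inequality is false.
Their idea, which we also use, is to start a single linear neuron at an optimum
of the network without BN. The inequality then forces the starting point to be
optimal with BN as well. To rule this out for their data, they solve a least
squares problem and evaluate the gradient of a sum of three squared terms with
square roots in their denominators. The existence of local minima with BN is
stated there without proof. We know of no other refutation of the lemma.

Our contribution is a choice of data that makes these computations unnecessary.
The optimum without BN can be read off from the labels, and the cost with BN
depends on the second weight only through the standard deviation of the batch.
One completed square then shows both that the starting point is not optimal
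with BN and that a BN optimum exists. The expansion of the squared error that we
use is standard, see Kohler et al.\ \cite[Eq.~(12)]{kohler} and Cai, Li and Shen
\cite[Eq.~(6)]{cai}, who apply it to centered inputs. Our proof does not depend
on any cited result.

Section \ref{sec:nn} fixes the notation, and Section \ref{sec:counter} contains
the counterexample.

\section{Neural networks and batch normalization}\label{sec:nn}

As in the counterexample of \cite{dannemann}, the network is one neuron with
identity activation and zero bias, the batch is the whole learning set, and the
cost is the squared error. Norms and inner products are Euclidean, and
$\one=(1,\dots,1)$.

\begin{defn}
Let $\bx^{(1)},\dots,\bx^{(M)}\in\mathbb{R}^k$ be inputs with vector of labels
$\by\in\mathbb{R}^M$. The \emph{standard network} with weights
$\bw\in\mathbb{R}^k$ has output and cost
\[
\bz=\big(\langle\bw,\bx^{(1)}\rangle,\dots,\langle\bw,\bx^{(M)}\rangle\big),
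\qquad \cost(\bw)=\|\bz-\by\|^2.
\]
\end{defn}

\begin{defn}
Let $\mu=\frac1M\langle\bz,\one\rangle$ and
$\sigma=\frac{1}{\sqrt M}\|\bz-\mu\one\|$ be the mean and the standard deviation
of the output. Given $\gamma,\beta\in\mathbb{R}$, the \emph{BN network} has cost
\[
\bncost(\bw)=\|\gamma\bu+\beta\one-\by\|^2,
\qquad\text{where}\quad \bu=\frac{\bz-\mu\one}{\sigma}.
\]
It is defined on the open set of weights with $\sigma>0$.
\end{defn}

By construction, $\|\bu\|^2=M$ and $\langle\bu,\one\rangle=0$.

\section{Counterexample: BN need not improve initialization}\label{sec:counter}

In \cite{santurkar}, the parameters $\gamma$ and $\beta$ are held constant. Let
$W_0$ be any initial weights, and let $W^*$ and $\widehat W^*$ be the local
optima of the standard network and of the BN network that are closest to $W_0$.
The assertion of \cite[Lemma 4.5]{santurkar} is that
$\langle W_0,W^*\rangle>0$ implies
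\begin{equation}\label{eq:claim}
\|W_0-\widehat W^*\|^2\le\|W_0-W^*\|^2
-\frac{\big(\|W^*\|^2-\langle W^*,W_0\rangle\big)^2}{\|W^*\|^2}.
\end{equation}

In the following example both networks have global minima and
$\langle W_0,W^*\rangle>0$, but every local optimum of the BN network is strictly
farther from $W_0$ than $W^*$ is. In particular, none of them satisfies
Inequality \eqref{eq:claim}.

\begin{example}\label{ex:main}
Take $\gamma=1$, $\beta=0$ and
\[
\bx^{(1)}=(1,0),\qquad \bx^{(2)}=(0,1),\qquad \bx^{(3)}=(0,0),
\qquad \by=(1,0,-1).
\]
Then $\bz=(w_1,w_2,0)$ and $\cost(\bw)=(w_1-1)^2+w_2^2+1$, whose only local
optimum is $W^*=(1,0)$. Put $W_0=W^*$. Then $\langle W_0,W^*\rangle=1$ and the
right-hand side of \eqref{eq:claim} is zero. So it suffices to show that
$\bncost$ has a minimum and that $(1,0)$ is not a local optimum of $\bncost$.

Since $\|\bu\|^2=3$, $\|\by\|^2=2$ and
$\langle\bu,\by\rangle=u_1-u_3=w_1/\sigma$, we have
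\begin{equation}\label{eq:cost}
\bncost(\bw)=5-\frac{2w_1}{\sigma},
\end{equation}
where
\begin{equation}\label{eq:var}
\sigma^2=\frac{w_1^2+w_2^2}{3}-\Big(\frac{w_1+w_2}{3}\Big)^2
=\frac{w_1^2}{6}+\frac29\Big(w_2-\frac{w_1}{2}\Big)^2.
\end{equation}
Thus $w_1/\sigma\le\sqrt6$, with equality at $(2,1)$, which is therefore a global
minimum of $\bncost$. For $\bw=(1,t)$ with $t<1/2$, the standard deviation
$\sigma$ is strictly decreasing in $t$, and hence so is $\bncost=5-2/\sigma$.
Therefore $(1,0)$ is neither a local minimum nor a local maximum of $\bncost$.
This disproves \cite[Lemma 4.5]{santurkar}.\qed
\end{example}

The remaining remarks are not needed for the refutation.

\begin{rem}
The choice $W_0=W^*$ is only a convenience. Every local optimum of $\bncost$ lies
on the line $w_1=2w_2$. Indeed, for fixed $w_1\ne0$, Equations \eqref{eq:cost} and
\eqref{eq:var} show that $\bncost$ is a strictly monotone function of
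$|w_2-w_1/2|$, and at $w_1=0$ the function $\bncost-5$ changes sign. The points of
this line with $w_1>0$ are global minima. Hence the closest BN optimum in Example
\ref{ex:main} is $\widehat W^*=(4/5,2/5)$, and \eqref{eq:claim} reads $1/5\le0$.

For general $W_0=(a,b)$ with $a>0$, the right-hand side of \eqref{eq:claim} is
$b^2$, while the squared distance from $W_0$ to the line is $(a-2b)^2/5$. So no BN
optimum satisfies \eqref{eq:claim} if $(a-2b)^2>5b^2$. These initializations form
a nonempty open cone, which has positive probability when $W_0$ is standard
normal.
\end{rem}

\begin{rem}
Neither the dimension $k=2$ nor the batch size $M=3$ can be lowered in the setting
of Section \ref{sec:nn}, as long as BN is defined at $W^*$. If $k=1$ or $M=2$, then
$\bu$ is continuous and takes at most two values, so $\bncost$ is locally constant
and every point of its domain is a local optimum. This applies to the positive
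multiple $\langle W_0,W^*\rangle W^*/\|W^*\|^2$ of $W^*$, which satisfies
\eqref{eq:claim} with equality by Pythagoras' theorem.
\end{rem}

\begin{rem}
Dannemann and Junike \cite{dannemann} traced the error in \cite{santurkar} to the
assumption that local optima remain local optima when BN is inserted. Example
\ref{ex:main} shows why this can fail. Having no bias, the standard network outputs
$0$ on the third sample whatever its weights are, so the third label does not
affect its optimum. With BN, the weights act on the third output through $\mu$ and
$\sigma$, and that label starts to matter. Other BN parameters do not repair the
assumption: for arbitrary $\gamma$ and $\beta$, Equation \eqref{eq:cost} becomes
\[
\bncost(\bw)=3\gamma^2+3\beta^2+2-\frac{2\gamma w_1}{\sigma},
\]
so $\bncost(1,t)$ is strictly monotone for $t<1/2$ whenever $\gamma\neq0$.
\end{rem}

\begin{thebibliography}{9}

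\bibitem{cai}
Y.~Cai, Q.~Li and Z.~Shen.
A quantitative analysis of the effect of batch normalization on gradient descent.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1810.00122.

\bibitem{dannemann}
J.~Dannemann and G.~Junike.
Batch normalization does not improve initialization.
arXiv:2502.17913, 2025.

\bibitem{ioffe}
S.~Ioffe and C.~Szegedy.
Batch normalization: Accelerating deep network training by reducing internal
covariate shift.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem{kohler}
J.~Kohler, H.~Daneshmand, A.~Lucchi, T.~Hofmann, M.~Zhou and K.~Neymeyr.
Exponential convergence rates for batch normalization: The power of
length-direction decoupling in non-convex optimization.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2019.
arXiv:1805.10694.

\bibitem{santurkar}
S.~Santurkar, D.~Tsipras, A.~Ilyas and A.~Madry.
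How does batch normalization help optimization?
In \emph{Advances in Neural Information Processing Systems} 31, 2018.
arXiv:1805.11604.

\end{thebibliography}

\end{document}
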